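# UNBIASED IMPROVEMENT OF THE BEST NONNEGATIVE QUADRATIC ESTIMATE OF A NORMAL VARIANCE COMPONENT, WITH APPLICATIONS TO HETEROSCEDASTIC AND UNBALANCED MODELS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Admissibility; MINQUE; unbiased estimates of zero; recovery of interblock information; fractional matchings.

## SUMMARY

In a normal linear model, a variance component that has a nonnegative unbiased quadratic estimate has a best one, a residual mean square $s^2$. We ask whether $s^2$ is admissible among unbiased estimates that need not be quadratic.

(i) Suppose the dispersion matrices of the other components are simultaneously diagonalizable on the error contrasts, as in every model with at most three components. Then $s^2$ is admissible among translation invariant unbiased estimates if and only if an explicit minimization program has optimal value at most four. Otherwise a nonnegative unbiased estimate has smaller variance everywhere. In the one-way random model this happens exactly for unbalanced layouts with six or more groups.

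(ii) In the heteroscedastic model with a common mean, a subgroup sample variance is admissible among invariant unbiased estimates if and only if at most four observations lie outside the subgroup. Among all unbiased estimates the number is three.

(iii) Without diagonalizability, we give one sufficient condition for admissibility and one for improvement, and show that the criterion behind (i) can fail.

## 1. Introduction and Summary

This paper examines what is lost when nonnegative unbiased variance estimates are required to be quadratic. Pukelsheim (1978, Section 4) adjoins a nonnegativity constraint to Rao's MINQUE. In his example, several samples with a common mean and different variances, the solution is the subgroup sample variance $s_\kappa^2$. This estimate ignores all other samples, although they carry information about $\sigma_\kappa^2$ through the common mean. The error mean square of an unbalanced analysis of variance discards information in the same way.

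Can this information be recovered without bias, without negative values, and without a loss at any parameter point? Under normality the answer depends on a dimension. Suppose that $m$ contrasts are discarded and that their variances grow like $t$. The information they carry is then at most of order $t^{-2}$. Their density decreases like $t^{-m/2}$, so the variance of a nontrivial correction to $s^2$ cannot decrease faster than that. This suggests that improvement requires $m>4$. With several nuisance variances all relative rates of growth must be compared, and the comparison is a minimization program.

Section 2 sets up a canonical form. Section 3 proves admissibility under a growth condition, and Section 4 provides the device for building better estimates. Section 5 shows that the two match when the nuisance matrices are simultaneously diagonalizable. Section 6 treats other models, and Section 7 settles the heteroscedastic example with and without invariance. Earlier work is discussed at the ends of the sections.

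## 2. The Canonical Form

**Definitions and Notations 2.1.** (a) Let
$$Y\sim N_n\Big(Xb,\ \theta V_0+\sum_{j=1}^k\tau_jV_j\Big),\qquad \theta>0,\ \tau_j>0,$$
where the $V_j$ are nonnegative-definite (NND) with positive-definite sum. We estimate $\theta$. An estimate $T$ is *invariant* if $T(Y+Xb)=T(Y)$ for all $b$. Put
$$\mathcal E=\{a\mid X'a=0,\ V_1a=\dots=V_ka=0\},$$
and assume throughout that $f:=\dim\mathcal E\ge1$.

(b) $V_0$ is positive-definite on $\mathcal E$. Take a $V_0$-orthonormal basis of $\mathcal E$, and any basis of the $V_0$-orthogonal complement of $\mathcal E$ in the nullspace of $X'$. The corresponding contrasts of $Y$ are independent vectors
$$\eta\sim N_f(0,\theta I),\qquad U\sim N_m(0,\theta W+\Sigma(\tau)),\qquad \Sigma(\tau):=\sum_{j=1}^k\tau_jW_j .$$
Here $m=n-\operatorname{rank}X-f$, the matrices $W$ and $W_j$ are NND, and $\sum W_j$ is positive-definite. The invariant estimates are the functions of $(\eta,U)$. Components with $W_j=0$ are dropped. Write
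$$S=|\eta|^2,\qquad s^2=S/f,\qquad \mathcal W=\operatorname{span}\{W_1,\dots,W_k\}.$$

(c) We call $s^2$ *I-admissible* if every invariant unbiased $T$ with $\operatorname{Var}T\le\operatorname{Var}s^2$ at all parameter points equals $s^2$ almost everywhere. We call $s^2$ *improvable* if some invariant unbiased $T$ satisfies $\frac12s^2\le T\le\frac32s^2$ and has strictly smaller variance at every parameter point.

(d) With $\|A\|^2=\operatorname{trace}AA'$ and $\Gamma=\Gamma(\tau):=W+\Sigma(\tau)$, define
$$\Delta(\tau):=\min_{B\in\mathcal W}\|\Gamma^{-1/2}(W-B)\Gamma^{-1/2}\|^2 .\tag{2.1}$$
We write $\tau\ge1$ if all $\tau_j\geq1$. The letters $c,C$ denote positive constants that do not depend on the parameters, and $\asymp$ means equality up to such factors.

**Remarks 2.2.** (a) If $A$ is NND and $Y'AY$ is unbiased for $\theta$, then $AX=0$ and $AV_j=0$ for $j\ge1$. Hence $Y'AY=\eta'B\eta$ with $\operatorname{trace}B=1$. Among these forms $s^2$ has uniformly smallest variance, $2\theta^2/f$. It solves Pukelsheim's program (BNE) whenever the quadratic form of $V_0$ on $\mathcal E$ is a multiple of the Euclidean one, as in all the applications below.

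(b) At $\theta=1$, the MINQUE with the correct prior weights has variance $2/(f+\Delta(\tau))$. Thus $\Delta$ counts the degrees of freedom that $s^2$ gives away. If $m=0$, then $s^2$ is I-admissible by completeness, so we assume $m\geq1$.

(c) Let $E_\Lambda$ denote expectation under $y\sim N(0,\Lambda)$, and put $L_B=\frac12\sum B_{ij}\partial_i\partial_j$. Two standard identities will be used. The derivative of $E_\Lambda\psi$ with respect to $\Lambda$ in the direction $B$ is $E_\Lambda L_B\psi$, and the same holds with a nonzero mean. For $\Lambda=\operatorname{diag}(\lambda_l)$,
$$E_\Lambda\,\partial_l\psi=E_\Lambda[y_l\psi]/\lambda_l.\tag{2.2}$$

The reduction in Remark (a) is known; see LaMotte (1973) and Pukelsheim (1981).

## 3. Admissibility

The relevant growth condition is
$$\Delta(\tau)^2\det\Gamma(\tau)\to\infty\quad\text{as }|\tau|\to\infty,\ \tau\ge1.\tag{G}$$

**Admissibility Theorem 3.1.** *If* (G) *fails, then $s^2$ is I-admissible.*

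**Proof.** Let $T$ be invariant and unbiased, with variance nowhere larger than that of $s^2$. Put $Z=T-s^2$ and $\theta=1$.

I. Let $B$ attain the minimum in (2.1), and put
$$H=\Gamma^{-1/2}(W-B)\Gamma^{-1/2},\qquad q(u)=u'\Gamma^{-1/2}H\Gamma^{-1/2}u-\operatorname{trace}H.$$
Then $Eq(U)^2=2\Delta$. The parameter direction in which $\theta$ has derivative $1$ and $\Sigma$ has derivative $-B$ has score $\frac12(S-f+q(U))$. Since $Z$ is square integrable with expectation identically zero, it is orthogonal to this score. The inequality $EZ^2+2\operatorname{Cov}(s^2,Z)\le0$ therefore reads
$$EZ^2\le\frac2f\,E[Zq(U)].\tag{3.1}$$

II. Choose a sequence $\tau^{(i)}\geq1$ with $|\tau^{(i)}|\to\infty$ along which $\Delta^2\det\Gamma$ is bounded. After passing to a subsequence, each coordinate either increases to infinity or is bounded. Replace the bounded coordinates by $1$. This changes $\Gamma$ by bounded factors in the NND ordering, and hence changes $\Delta$ and $\det\Gamma$ by bounded factors. Now $\Gamma_i$ increases, $\det\Gamma_i\to\infty$, and $\Delta_i\to0$.

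III. We work in the $L_2$ space of the product of $N(0,I_f)$, for $\eta$, and Lebesgue measure, for $u$. Put
$$z_i=Z\,e^{-u'\Gamma_i^{-1}u/4},\qquad r_i=q_i(u)\,e^{-u'\Gamma_i^{-1}u/4}.$$
Inequality (3.1) becomes $\|z_i\|^2\le(2/f)\langle z_i,r_i\rangle$. The norms $\|r_i\|^2=2(2\pi)^{m/2}\Delta_i\det^{1/2}\Gamma_i$ are bounded, and $\sup|r_i|\le C\Delta_i^{1/2}\to0$. Hence $r_i\to0$ weakly.

It follows also that $\|z_i\|$ is bounded. The exponential factors increase to a positive limit, so by monotone convergence $z_i$ converges in norm to some $z$ that vanishes only where $Z$ does. Then $\langle z_i,r_i\rangle\to0$, whence $z=0$ and $Z=0$ almost everywhere. □

**Corollary 3.2.** (a) *If $m\le4$, then $s^2$ is I-admissible.*

(b) *If $n-f\le4$, then $s^2$ is admissible among all unbiased estimates.*

**Proof.** (a) For $\tau=(t,\dots,t)$ we have $\Delta=O(t^{-2})$ and $\det\Gamma=O(t^m)$.

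(b) Let $T$ be unbiased with variance at most $2\theta^2/f$ everywhere. It keeps both properties when $b$ is drawn from $N(0,\tau_{k+1}I)$. The resulting model has no fixed effects and has the further component $XX'$. Its $s^2$ is unchanged, its $m$ is $n-f$, and all estimates are invariant in it. Apply (a). □

Proving admissibility from an information inequality goes back to Hodges & Lehmann (1951). The weak convergence in Step III covers the boundary case, which includes $m=4$.

## 4. The Construction of Better Estimates

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. A *weight* on $\mathbb R^m$ is one of the functions $w(y)=\langle y\rangle^{-2}$ or $w(y)=\prod_l\langle y_l\rangle^{-a_l}$ with $a_l\ge0$. Every weight satisfies $w\le1$ and, for some $N$,
$$w(ty+z)\le(1+1/t)^N(1+|z|)^N\,w(y)\qquad(t>0).\tag{4.1}$$
Let $\mathcal S(w)$ be the space of smooth functions $\psi$ such that
$$|\partial^\beta\psi(y)|\le C_\beta\,w(y)\prod_l\langle y_l\rangle^{-\beta_l}$$
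for all multi-indices $\beta$. This space is closed under multiplication by members of $\mathcal S(1)$, and under the operators $D_l\psi:=\partial_l(y_l\psi)$.

The next lemma removes $\theta$ and $f$ from the problem. It suffices to find an unbiased estimate of zero in the nuisance model that responds strongly enough to a perturbation by $W$. The subspace $\mathcal M$ is $\{0\}$ except in Section 7.

**Transfer Lemma 4.1.** *Let $\mathcal M$ be a subspace of $\mathbb R^m$, $w$ a weight, and $\psi\in\mathcal S(w)$. Assume that*
$$E\psi(y)=0,\qquad E\,L_W\psi(y)\ge c\,E\,w(y)^2\tag{4.2}$$
*whenever $y\sim N(a,\Sigma(\tau))$ with $a\in\mathcal M$ and $\tau\ge1$.*

*Then there is an estimate $T(S,U)$ with $\frac12s^2\le T\le\frac32s^2$ that has expectation $\theta$ and variance less than $2\theta^2/f$ whenever $S\sim\theta\chi_f^2$ and $U\sim N(a,\theta W+\Sigma(\tau))$ are independent, with $a\in\mathcal M$, $\theta>0$, and all $\tau_j\ge0$.*

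**Proof.** I. Put $\Sigma_1=\sum W_j$. Choose a multiple $W^*$ of $\Sigma_1$ and a square matrix $K$ with $KK'=W^*-W$. Fix an integer $r>N+m$, and put $\nu=f+2r$. Let $(\omega_1,\omega_2)$ be uniform on the unit sphere of $\mathbb R^m\times\mathbb R^{\nu-m}$, and let $\zeta\sim N(0,\Sigma_1)$ be independent of it. Define
$$F(y)=E\big[\,|\omega_2|^2\,\psi(y/|\omega_2|+z)\big],\qquad z=K\omega_1/|\omega_2|+\zeta .$$
Put $v=y/|\omega_2|+z$. Applying $(y\cdot\nabla)^j$ to $\psi(v)$ gives a linear combination of terms $(v-z)^\beta(\partial^\beta\psi)(v)$ with $|\beta|\le j$. By (4.1), each is bounded by $C(1+|z|)^{j+N}w(y)$. We have $E|\omega_2|^{-p}<\infty$ for $p<\nu-m$, and $r+N<\nu-m$. Therefore
$$|(y\cdot\nabla)^jF(y)|\le Cw(y)\qquad(j\le r).\tag{4.3}$$

II. Define
$$Z=\prod_{i=0}^{r-1}\Big(1+\frac{2}{f+2i}\,S\frac{\partial}{\partial S}\Big)\Big[S\,F(U/\sqrt S)\Big].$$
By (4.3),
$$|Z|\le C\,S\,w(U/\sqrt S).\tag{4.4}$$
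If $\phi(S)$ and $S\phi'(S)$ are $O(S)$, integration by parts shows that the expectation of $\phi+(2/p)S\phi'$ under $\vartheta\chi_p^2$ equals that of $\phi$ under $\vartheta\chi^2_{p+2}$. So, for fixed $U$, the expectation of $Z$ under $S\sim\vartheta\chi_f^2$ equals that of $SF(U/\sqrt S)$ under $S\sim\vartheta\chi_\nu^2$.

III. Let $g(\vartheta,\theta)=EZ$, where $S\sim\vartheta\chi_f^2$ and $U\sim N(a,\theta W+\Sigma(\tau))$ are independent. Take $(e_1,e_2)\sim N(0,\vartheta I_\nu)$ and $\zeta$ independent of each other and of $U$. Step II gives
$$g(\vartheta,\theta)=E\big[\,|e_2|^2\psi(R)\big],\qquad R=(U+Ke_1)/|e_2|+\zeta.$$
Given $e_2$, the vector $R$ is normal with mean in $\mathcal M$ and dispersion matrix
$$|e_2|^{-2}\big[(\theta-\vartheta)W+\vartheta W^*+\Sigma(\tau)\big]+\Sigma_1 .$$
For $\vartheta=\theta$ this is $\Sigma(\tau')$ with $\tau'\geq1$, whence $g(\theta,\theta)=0$. The partial derivatives
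$$\partial_\theta g=E\,L_W\psi(R),\qquad \partial_\vartheta g=\frac{E[Z(S-f\vartheta)]}{2\vartheta^2}$$
are continuous, so their sum vanishes on the diagonal. At $\vartheta=\theta$ we obtain from (4.2)
$$EZ=0,\qquad \operatorname{Cov}(S,Z)=-2\theta^2E\,L_W\psi(R)\le-c\,\theta^2E\,w(R)^2.$$

IV. Put $J=\theta^2E\,w(U/\sqrt\theta)^2>0$. The event
$$\{\theta\le|e_2|^2\le2\theta,\ |e_1|^2\le\theta,\ |\zeta|\le1\}$$
is independent of $U$ and has a fixed positive probability. On it, (4.1) gives $w(U/\sqrt\theta)\le Cw(R)$. Hence $\operatorname{Cov}(S,Z)\le-cJ$.

Also by (4.1), $w(U/\sqrt S)\le(1+\sqrt{S/\theta})^Nw(U/\sqrt\theta)$, so (4.4) gives $EZ^2\le CJ$. For $T=s^2+\varepsilon Z$ we find
$$\operatorname{Var}T-\operatorname{Var}s^2\le(-c\varepsilon+C\varepsilon^2)J.$$
This is negative for a small fixed $\varepsilon>0$. By (4.4) we may also arrange $\varepsilon|Z|\le s^2/2$. □

The identities (2.2) and in Step II are the familiar ones of Stein (1981) and Hudson (1978).

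## 5. Diagonal Nuisance Matrices

In this section we assume:

**(D)** $U$ can be chosen so that $W_1,\dots,W_k$ are all diagonal.

Nothing is assumed about $W$. Condition (D) holds if $k\le2$, if the $W_j$ commute, or if their ranges are linearly independent.

Write $\Sigma(\tau)=\operatorname{diag}(\lambda_1(\tau),\dots,\lambda_m(\tau))$. The $\lambda_l$ are nonzero linear forms with nonnegative coefficients. For $x\in[0,\infty)^k$ put
$$\ell_l(x)=\max\{x_j\mid (W_j)_{ll}>0\}.$$
If $\tau_j=e^{x_j}$, then $\lambda_l\asymp e^{\ell_l(x)}$.

The ways in which $W$ fails to lie in $\mathcal W$ are recorded by *links*, of two kinds.

- An *edge* is a pair $e=\{i,j\}$ with $i\ne j$ and $W_{ij}\ne0$. Put $\lambda_e=\lambda_i\lambda_j$ and $\ell_e=\ell_i+\ell_j$.
- A *circuit* is a minimal index set $e$ whose forms satisfy a linear relation $\sum_{l\in e}\alpha_l\lambda_l\equiv0$. It is a link if $\sum_{l\in e}\alpha_lW_{ll}\neq0$, and we then choose the sign so that this sum is positive. Put $\lambda_e=\max_{l\in e}\lambda_l^2$ and $\ell_e=2\max_{l\in e}\ell_l$.

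The *effective dimension* $d$ is the optimal value of the program

**(ED)**  Minimize $\sum_{l=1}^m\ell_l(x)$ subject to $x\ge0$ and $\ell_e(x)\ge2$ for all links $e$.

**Link Lemma 5.1.** (a) *For $\tau\ge1$ one has $\Delta(\tau)\asymp\max_e1/\lambda_e(\tau)$, the maximum being zero if there are no links.*

(b) (ED) *has an optimal solution in $\{0,1,2\}^k$. In particular, $d$ is an integer.*

**Proof.** (a) For $\tau\ge1$ we have $\Gamma\asymp\Sigma$ in the NND ordering. Therefore
$$\Delta\asymp\sum_{i\ne j}\frac{W_{ij}^2}{\lambda_i\lambda_j}+\min_{\beta\in\mathbb R^k}\sum_l\frac{(W_{ll}-\lambda_l(\beta))^2}{\lambda_l(\tau)^2}.$$
The first sum accounts for the edges. For a circuit, $\sum\alpha_l(W_{ll}-\lambda_l(\beta))$ does not depend on $\beta$. By the Cauchy–Schwarz inequality, the minimum is at least $c/\lambda_e$ for each circuit link $e$.

For the upper bound, order the indices by increasing $\lambda_l(\tau)$. Retain an index if its form is linearly independent of those retained earlier. Choose $\beta$ with $\lambda_l(\beta)=W_{ll}$ for all retained $l$. Any other $l$ forms a circuit $e$ with some earlier retained indices. Then $\lambda_e=\lambda_l^2$ and $W_{ll}-\lambda_l(\beta)=\sum_{i\in e}\alpha_iW_{ii}/\alpha_l$, which vanishes unless $e$ is a link. There are only finitely many circuits, so the upper bound follows.

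(b) For $0<t<1$ apply the map $u\mapsto1\{u\ge t\}+1\{u>2-t\}$ to each coordinate of a feasible $x$. The map is monotone, so it commutes with maxima. It preserves the inequalities $u+u'\ge2$ and $u\ge1$, and hence feasibility. Its average over $t$ is $\min(u,2)\le u$, so some $t$ does not increase the objective function. □

**Main Theorem 5.2.** *Under* (D), *the following are equivalent:*

1. *$s^2$ is improvable;*
2. *$s^2$ is not I-admissible;*
3. *condition* (G) *holds;*
4. *$d\ge5$.*

**Proof.** The implication (1) ⇒ (2) is immediate, and (2) ⇒ (3) is Theorem 3.1.

(3) ⇒ (4). Links exist, since otherwise $\Delta\equiv0$. So an optimal solution $x$ of (ED) is nonzero. Along $\tau_j=e^{tx_j}$, Lemma 5.1 gives $\Delta^2\det\Gamma\le Ce^{(d-4)t}$. Hence $d>4$.

(4) ⇒ (1). We verify (4.2) with $w(y)=\prod_l\langle y_l\rangle^{-2/d}$. Let $\tau\geq1$, $\Lambda=\Sigma(\tau)$, and $D=\det\Lambda$. Put $p_l=y_l/\langle y_l\rangle$.

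I. Since $4/d<1$,
$$E_\Lambda w^2\le\prod_lE_\Lambda|y_l|^{-4/d}=CD^{-2/d}.\tag{5.1}$$
The functions $\ell$ are positively homogeneous, so the definition of $d$ gives $\min_e\ell_e(x)\le(2/d)\sum_l\ell_l(x)$ for all $x\geq0$. Thus
$$\max_e\lambda_e^{-1/2}\ge cD^{-1/d}.\tag{5.2}$$
We shall find for each link a function $\psi_e\in\mathcal S(w)$ with
$$E_\Lambda\psi_e=0,\qquad E_\Lambda L_W\psi_e\ge cD^{-1/d}\lambda_e^{-1/2}.\tag{5.3}$$
By (5.1) and (5.2), $\psi=\sum_e\psi_e$ then satisfies (4.2).

The lower bounds below come from restricting the expectation of a nonnegative function to the event
$$\{\lambda_l\le y_l^2\le2\lambda_l\text{ for all }l\}.\tag{5.4}$$
This event has fixed positive probability, and on it $\langle y_l\rangle^2\asymp\lambda_l$.

II. For an edge $e=\{i,j\}$, take $\psi_e=W_{ij}\,w\,p_ip_j$. This function is odd in $y_i$ and in $y_j$, and even in the other coordinates. So $E_\Lambda\psi_e=0$, and only the derivative $\partial_i\partial_j$ contributes to $E_\Lambda L_W\psi_e$. By (2.2),
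$$E_\Lambda L_W\psi_e=\frac{W_{ij}^2}{\lambda_i\lambda_j}\,E_\Lambda[w\,y_ip_i\,y_jp_j]\ge cD^{-1/d}(\lambda_i\lambda_j)^{-1/2}.$$

III. For a circuit link $e$, put $\phi=w/(1+\sum_{i\in e}y_i^2)$ and
$$\psi_e=\sum_{l\in e}\alpha_l\Big(\prod_{i\in e\setminus\{l\}}D_i\Big)(y_l^2\phi).$$
For $l\in e$, the function $y_l^2/(1+\sum_{i\in e}y_i^2)$ lies in $\mathcal S(1)$. Hence $\psi_e\in\mathcal S(w)$. For *every* positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_l)$, identity (2.2) gives
$$E_\Lambda\psi_e=\Big(\sum_{l\in e}\alpha_l\lambda_l\Big)\,E_\Lambda\Big[\phi\prod_{i\in e}\frac{y_i^2}{\lambda_i}\Big].\tag{5.5}$$
The first factor vanishes at $\Lambda=\Sigma(\tau)$. Since $\psi_e$ is even in each coordinate, only the diagonal of $W$ contributes to $E_\Lambda L_W\psi_e$. Differentiating (5.5) in the direction of this diagonal yields
$$E_\Lambda L_W\psi_e=\Big(\sum_{l\in e}\alpha_lW_{ll}\Big)E_\Lambda\Big[\phi\prod_{i\in e}\frac{y_i^2}{\lambda_i}\Big]\ge\frac{cD^{-1/d}}{\max_{l\in e}\lambda_l}.$$
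This establishes (5.3), and Lemma 4.1 completes the proof. □

**Example 5.3 (Two variance components).** Let $k=1$, and choose $U$ so that $W_1=I$. Links exist exactly when $W$ is not a multiple of $I$, and then $d=m$. So $s^2$ is improvable if and only if $m\ge5$ and $W$ is not proportional to $W_1$.

Consider the one-way random model with $g$ groups of sizes $n_1,\dots,n_g$, where $n>g$. Here $s^2$ is the within-groups mean square, $U$ consists of orthonormal contrasts of the group means, and $m=g-1$. The matrix $W$ is the compression of $\operatorname{diag}(1/n_i)$ to the contrasts. For $g\ge3$ it is a multiple of $I$ only if all $n_i$ are equal, as the contrasts of pairs of groups show. Hence *the within-groups mean square is improvable if the layout is unbalanced and $g\ge6$, and is I-admissible otherwise.* □

**Example 5.4 (Regression with additional observations).** Let $Y_0\sim N(X_0b,\theta I)$, where $X_0$ has full column rank and more rows than columns. Add independent observations $Y_l\sim N(t_l'b,\tau_l)$, $l=1,\dots,m$, each with its own unknown variance. Then $s^2$ is the residual mean square of $Y_0$. With $\hat b$ the least squares estimate from $Y_0$, we have
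$$U_l=Y_l-t_l'\hat b,\qquad W_{ij}=t_i'(X_0'X_0)^{-1}t_j.$$
There are no circuits, and (ED) is twice the fractional vertex cover program of the graph of edges.

The dual of that program maximizes the total weight of a fractional matching. The extreme points of its feasible set give weight $1$ to some edges and weight $\frac12$ to the edges of some odd cycles, all vertex-disjoint (Balinski 1965). So $d$ is the largest number of vertices that can be covered by disjoint edges and odd cycles. Hence *$s^2$ is improvable if and only if the graph contains a five-cycle, or a triangle and an edge disjoint from it, or three disjoint edges.* A star never suffices, however many vertices it has. □

The estimates of zero in Step III follow the idea of Wijsman's (1958) D-method. The rounding in Lemma 5.1(b) is the standard one for vertex covers.

## 6. General Nuisance Matrices

Crossed layouts with empty cells need not satisfy (D). For general matrices we have the following sufficient condition.

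**Theorem 6.1.** *Assume that each of $W_1,\dots,W_k$ has rank at least five, and that for some $\xi_0\in\mathbb R^m$ the vectors $W\xi_0,W_1\xi_0,\dots,W_k\xi_0$ are linearly independent. Then $s^2$ is improvable.*

**Proof.** Let $\phi\ge0$ be a smooth function, not identically zero, with compact support in the open set where $W\xi,W_1\xi,\dots,W_k\xi$ are independent. Let $\Pi(\xi)$ be the orthogonal projector onto the orthogonal complement of $W_1\xi,\dots,W_k\xi$. Put
$$v(\xi)=\phi(\xi)\Pi(\xi)W\xi,\qquad \psi_0(y)=\int y'v(\xi)\sin(y'\xi)\,d\xi.$$
The function $\psi_0$ and all its derivatives decrease rapidly. For every positive-definite $\Lambda$,
$$E_\Lambda\psi_0=\int v(\xi)'\Lambda\xi\;e^{-\xi'\Lambda\xi/2}\,d\xi.$$
For $\Lambda\in\mathcal W$ the integrand vanishes, and differentiation in the direction $W$ gives
$$E_\Lambda L_W\psi_0=\int\phi(\xi)\,|\Pi(\xi)W\xi|^2\,e^{-\xi'\Lambda\xi/2}\,d\xi>0.$$
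This is bounded away from zero for bounded $\Lambda$.

Take $w=\langle y\rangle^{-2}$ and $\psi(y)=\int_0^1\psi_0(\sqrt t\,y)\,dt$. Then $|\partial^\beta\psi|\le C_\beta\langle y\rangle^{-2-|\beta|}$, so $\psi\in\mathcal S(w)$. Let $\Lambda=\Sigma(\tau)$ with $\tau\geq1$, and put $M=\max_j\tau_j$. We have $E_\Lambda\psi=0$ and
$$E_\Lambda L_W\psi=\int_0^1t\,E_{t\Lambda}L_W\psi_0\,dt\ge c\int_0^{1/M}t\,dt=\frac{c}{2M^2}.$$
By the rank assumption, $\Lambda$ has five eigenvalues that are at least $cM$. Hence $E_\Lambda w^2\le CM^{-2}E(\chi_5^2)^{-2}$, and the last expectation is finite. Lemma 4.1 applies. □

Example 5.3 shows that five cannot be replaced by four. The next example shows that independence of the vectors cannot be weakened to independence of the matrices. It also shows that (G) alone does not imply improvability.

**Counterexample 6.2.** Let $m=5$. Let the $W_j$ be a basis of positive-definite matrices for $\mathcal W=\{B=B'\mid B_{12}=B_{34}\}$, and let $W\notin\mathcal W$. Then $\Delta^2\det\Gamma\asymp|\tau|$ for $\tau\geq1$, so (G) holds. Nevertheless $s^2$ is I-admissible.

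To see this, note first that the products $(\xi'B\xi)(\xi'\tilde B\xi)$ with $B,\tilde B\in\mathcal W$ span all quartic forms. Indeed, every quartic monomial splits into two quadratic monomials other than $\xi_1\xi_2$ and $\xi_3\xi_4$, except for the four monomials of the type
$$\xi_1^3\xi_2=\xi_1^2(\xi_1\xi_2+\xi_3\xi_4)-(\xi_1\xi_3)(\xi_1\xi_4).$$

Let $Z$ be as in the proof of Theorem 3.1. Let $h(\Gamma)$ be its expectation when $\eta\sim N(0,I)$ and $U\sim N(0,\Gamma)$. This is a smooth function of the positive-definite matrix $\Gamma$, and it vanishes at all $\Gamma(\tau)$. By Remark 2.2(c), applied to the normal density, the second derivative of $h$ in the directions $B,\tilde B$ is a linear functional of the quartic $(\xi'B\xi)(\xi'\tilde B\xi)$. At $\Gamma(\tau)$ it vanishes for $B,\tilde B\in\mathcal W$, and hence for all $B,\tilde B$.

The first derivative of $h$ at $\Gamma(\tau)$ in the direction $W$ is therefore constant in $\tau$. It equals $\frac12E[Zq(U)]$. By (3.1) and the Cauchy–Schwarz inequality, $0\le E[Zq(U)]\le4\Delta/f$, which tends to zero as $|\tau|\to\infty$. So the constant is zero, and (3.1) gives $Z=0$. □

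## 7. Heteroscedastic Variances

We return to the example of Pukelsheim (1978). The observations $Y_{\kappa\nu}\sim N(\mu,\sigma_\kappa^2)$, $\nu=1,\dots,n_\kappa$, are independent, with $\mu$ and all variances unknown. Fix a subgroup $\kappa$ with $n_\kappa\ge2$. Then $\theta=\sigma_\kappa^2$, $s^2=s_\kappa^2$, $f=n_\kappa-1$, and $m=n-n_\kappa$. The remaining observations, written $Y_1,\dots,Y_m$, may be grouped in any way.

**Theorem 7.1.** (a) *$s_\kappa^2$ is admissible among invariant unbiased estimates if and only if $n-n_\kappa\le4$.*

(b) *$s_\kappa^2$ is admissible among all unbiased estimates if and only if $n-n_\kappa\le3$.*

*In the inadmissible cases, the respective class contains an estimate between $\frac12s_\kappa^2$ and $\frac32s_\kappa^2$ with strictly smaller variance everywhere.*

**Proof.** (a) For $m\le4$ use Corollary 3.2(a). For $m\ge5$ take $U_l=\bar Y_\kappa-Y_l$. Then (D) holds, and all entries of $W$ equal $1/n_\kappa$. Every pair is an edge. Summing the constraints $\ell_i+\ell_j\geq2$ gives $d\ge m$, and Theorem 5.2 applies.

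(b) For $m\le3$ use Corollary 3.2(b), since $n-f=m+1$. In view of (a), only $m=4$ remains.

I. Adjoin $U_0=\bar Y_\kappa$ to $U_1,\dots,U_4$. We apply Lemma 4.1 in $\mathbb R^5$, with $\mathcal M$ the zeroth coordinate axis, $W_0,\dots,W_4$ the coordinate projectors, and all entries of $W$ equal to $1/n_\kappa$. Our model is contained in the case $\tau_0=0$ of the conclusion.

Put $\gamma=35/144$, $p_l=y_l/\langle y_l\rangle$, and
$$x=\langle y_0\rangle,\qquad P=\prod_{l=1}^4\langle y_l\rangle,\qquad \rho=(x^2+P^{2/3})^{1/2}.$$
Define
$$w=x^{-1/2}P^{-2\gamma},\qquad \varphi=p_0\,\rho^{-1/2}P^{-2\gamma},\qquad \psi=w\sum_{1\le i<j\le4}p_ip_j+\varepsilon\,\varphi\sum_{j=1}^4p_j .$$
Each derivative $\partial^\beta\rho^2$ is bounded by $C_\beta\rho^2\prod\langle y_l\rangle^{-\beta_l}$, and $\rho\ge x$. By the chain rule, $\psi\in\mathcal S(w)$.

We verify (4.2) conditionally on $y_0$, with constants free of $y_0$. By symmetry, let $y_1,\dots,y_4$ have variances $1\le\lambda_1\le\dots\le\lambda_4$, and let $D$ be their product. Every term of $\psi$ is odd in one of these four coordinates, so $E\psi=0$. Since $4\gamma<1$, we have $Ew^2\le Cx^{-1}D^{-2\gamma}$.

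II. Parity and (2.2) give
$$n_\kappa E\,L_W\psi=\sum_{1\le i<j\le4}\frac{E[w\,y_ip_i\,y_jp_j]}{\lambda_i\lambda_j}+\varepsilon\sum_{j=1}^4\frac{E[y_jp_j\,\partial_0\varphi]}{\lambda_j}.\tag{7.1}$$
Using the event (5.4) for $y_1,\dots,y_4$, the first sum is at least $cA$, where
$$A=x^{-1/2}D^{-\gamma}(\lambda_1\lambda_2)^{-1/2}\ge x^{-1/2}D^{-\gamma-1/4}.$$
For the second sum, the inequalities $\max(x,P^{1/3})\le\rho\le\sqrt2\,xP^{1/3}$ give
$$P^{2\gamma}\partial_0\varphi=x^{-3}\rho^{-1/2}-\tfrac12\,p_0y_0\,\rho^{-5/2}\ \ge\ c\,x^{-7/2}P^{-1/6}-\tfrac12x^{-1/2}P^{-1/3}.$$
We have $2\gamma+\frac13<1$ and $D\ge\lambda_2^3$. So the negative term contributes to (7.1), in absolute value, at most
$$C\varepsilon\,x^{-1/2}\lambda_1^{-1/2}D^{-\gamma-1/6}\le C\varepsilon A.$$
Fix $\varepsilon>0$ so small that this is at most half of $cA$. Since $\lambda_1\le D^{1/4}$, the positive term contributes at least
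$$c\,x^{-7/2}\lambda_1^{-1/2}D^{-\gamma-1/12}\ge c\,x^{-7/2}D^{-\gamma-5/24}.$$

III. The arithmetic-geometric mean inequality, with weights $\frac56$ and $\frac16$, now yields
$$E\,L_W\psi\ge cD^{-\gamma}\big(x^{-1/2}D^{-1/4}+x^{-7/2}D^{-5/24}\big)\ge c\,x^{-1}D^{-\gamma-35/144}=c\,x^{-1}D^{-2\gamma}.$$
Comparison with the bound for $Ew^2$, and integration over $y_0$, establish (4.2). □

**Comments and Previous Work.** The theory of nonnegative unbiased variance estimation in Pukelsheim (1978, 1981), Hartung (1981), and Mathew (1984) concerns quadratic forms. Olsen, Seely & Birkes (1976) characterize admissibility in models with two components, including a discussion of the analysis of variance estimates, but only within the invariant quadratic unbiased class. The improvements of variance estimates in the line of Stein (1964), for instance Kubokawa (1995), are biased.

The closest precedent concerns the mean. Brown & Cohen (1974) show that the first of two sample means can be improved without bias once the sample sizes are at least two and three, and they apply this to the recovery of interblock information; see also Bhattacharya (1980). We know of no earlier counterpart for the variance components of these models.

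Three limitations remain. The results assume normality and concern a single component. The improvements are uniform and strict, but we have not estimated their size, and the constants in our constructions may be small. Outside (D), Theorems 3.1 and 6.1 do not cover every model, and Counterexample 6.2 shows that a general criterion must involve more than (G).
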